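# SHIFT-INVARIANT MODELS, RATIONAL ESTIMATORS AND RECURSIVE FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

The factorization scheme of a recursive model, evaluated at the empirical distribution, is the maximum likelihood estimate. We ask which other models have a rational maximum likelihood estimator. For variables with prime numbers of values (for instance, binary variables), we find all such models of positive distributions that are invariant under cyclic shifts of the values. They are products of conditional distributions of linear forms, subject to one combinatorial condition. If some member gives some configuration a probability above 1/2, the model is a recursive factorization model whose terms are groups of linear forms. Otherwise the factorization may be cyclic. We deduce that, for variables with at least two values each, the only products of integer powers of marginals that are always probability distributions are the recursive factorization schemes.

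*Keywords:* compositional model, formal ratio, Horn uniformization, maximum likelihood, recursive model

*Classification:* 62H22, 62R01, 62H17, 68T37

## 1. INTRODUCTION

Malvestuto [15] proved that three formalisms describe the same sets of distributions: Bayesian models, compositional models generated by sequential expressions [12], and recursive factorization models. A model of the third kind is given by sets of variables $X_1,\dots,X_n$, and consists of the distributions $f$ equal to

$$\prod_{i=1}^n \frac{f^{\downarrow X_i}}{f^{\downarrow\partial X_i}}, \tag{1}$$

where $\partial X_i$ is the part of $X_i$ that occurs in earlier terms. The scheme (1) has a second role. At an empirical distribution it gives the maximum likelihood estimate, which is therefore a rational function of the data.

Richer formalisms are also considered in [15], with arbitrary parentheses and with an iteration operator. Like the usual graphical formalisms, they name variables but never their values. This suggests a question that does not depend on any syntax:

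> Which models that single out no value of any variable have a rational maximum likelihood estimator?

We answer it for models of positive distributions, using only a weak form of the symmetry. We assume that each variable has a prime number of values and that the model is invariant under cyclic shifts of these values. For binary variables this just means that the two values of any variable may be exchanged. Since every variable can be coded by prime-valued digits, the assumption covers all models that are invariant under renaming of values.

The answer requires replacing sets of variables by groups of linear forms, which in the binary case are parities.

- The shift-invariant models with a rational estimator are exactly the products of freely chosen conditional distributions of such groups, subject to an explicit condition (Theorem 6.1).
- Such a model contains a distribution with an atom larger than 1/2 exactly when it has the scheme (1), with groups as terms (Theorem 6.2). The other models can be cyclic (Example 6.3).
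- For variables with at least two values each, a product of integer powers of ordinary marginals is always normalized only if it is an ordinary scheme (1) (Theorem 7.1).

Huh [11], building on Kapranov [13], showed that every rational estimator is an alternating product of linear forms. Duarte, Marigliano and Sturmfels [8] characterized the products that come from statistical models by positivity and a normalization identity. That characterization does not list the solutions of the identity. Explicit classifications are known within given families, such as undirected graphical models [10] and two-way quasi-independence models [5], and in dimension one [1, 3]. We assume no parametrization and no bound on the dimension. Kratochvíl [14] used the ratio (1), after cancellation, to decide the equivalence of sequential models. Theorem 7.1 tells which ratios arise in this way.

After the preliminaries of Section 2, we construct the models in Section 3. Section 4 splits a model with a rational estimator into freely varying blocks, and shows that shift invariance makes the blocks log-linear. Section 5 treats the log-linear case. The main theorems are in Sections 6 and 7, and Section 8 names two open problems.

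## 2. PRELIMINARIES

Let $G$ be the finite set of configurations and let $N=|G|$. For real or complex functions on $G$ we write $\langle u,h\rangle=\sum_x u(x)h(x)$. The *mean* of $h$ is $Eh=\langle h,1\rangle/N$. Products, exponentials and logarithms are taken pointwise.

### 2.1. Rational models

A *model* is a non-empty set $M$ of strictly positive distributions on $G$. It is *rational* if, for every positive function $u$, the log-likelihood $\langle u,\log f\rangle$ has a unique maximizer $f=\Phi(u)$ in $M$, and the coordinates $\Phi_x$ are rational functions of $u$. We call $\Phi$ the *estimator*. Its fixed points are exactly the members of $M$.

**Theorem 2.1.** (Duarte, Marigliano and Sturmfels [8, Theorem 1 and Section 2])

(i) The estimator of a rational model has the form

$$\Phi_x(u)=\lambda_x\prod_{h\in\mathcal H}\langle u,h\rangle^{h(x)}. \tag{2}$$

Here the $\lambda_x$ are non-zero reals, and $\mathcal H$ is a finite set of non-zero, pairwise non-proportional, integer-valued functions with sum zero. The set $\mathcal H$ is unique.

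(ii) If a map of this form sends every positive $u$ to a positive distribution, then its image is a rational model and the map is its estimator.

We call the members of $\mathcal H$ the *rows*. No row takes both signs, since (2) would then have a zero or a pole at a positive $u$.

### 2.2. Shifts and linear terms

Unless stated otherwise, each variable takes its values in $\mathbb Z_p$ for a prime $p$ that may depend on the variable. Thus $G$ is a product of groups of prime order. Its subgroups and quotients are of the same kind, and so is its group $\widehat G$ of characters, which we write multiplicatively. In such a group every subgroup has a direct complement.

A model is *shift-invariant* if it is closed under the maps $f(x)\mapsto f(x-t)$, $t\in G$. The estimator of a shift-invariant rational model commutes with shifts. Hence the model contains the uniform distribution $\Phi(1)$.

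A *linear term* is a subgroup $X$ of $\widehat G$. We put

$$X^\perp=\{x:\chi(x)=1\text{ for all }\chi\in X\},\qquad u^{\downarrow X}(x)=\sum_{y\in x+X^\perp}u(y).$$

A set of variables is identified with the group of characters that depend only on those variables, and then $u^{\downarrow X}$ is the usual marginal. In binary examples we denote a character by its parity, such as $A+B$, and the term generated by some parities by square brackets.

For a set $\mathcal S$ of characters closed under inversion, let $L(\mathcal S)$ be the space of real functions in its complex span. Every shift-invariant space of real functions has this form. For a linear term $X$, the space $L(X)$ consists of the functions constant on the cosets of $X^\perp$. Averaging a function over these cosets deletes the characters outside $X$ from its Fourier expansion.

## 3. KERNEL MODELS

### 3.1. Admissible families

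A *pair* $(X,Y)$ consists of linear terms $Y\subsetneq X$. A *kernel* for it is a positive function in $L(X)$ with mean one on each coset of $Y^\perp$. So a kernel is $|X|/|Y|$ times a conditional distribution of $X$ given $Y$. Equivalently, it is a positive function of the form

$$k=1+\sum_{\chi\in X\setminus Y}c_\chi\chi. \tag{3}$$

A family of pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge0$, is *admissible* if

$$\prod_{i\in I}\chi_i\ne1\quad\text{whenever }\emptyset\neq I\subseteq\{1,\dots,n\}\text{ and }\chi_i\in X_i\setminus Y_i\text{ for all }i\in I.$$

Its *kernel model* is the set of all functions $k_1\cdots k_n/N$, where $k_i$ is a kernel for $(X_i,Y_i)$.

**Lemma 3.1.** A family is admissible if and only if $E(k_1\cdots k_n)=1$ for every choice of kernels. In that case its kernel model is shift-invariant and rational, with estimator

$$\Phi(u)=\frac1N\prod_{i=1}^n\frac{|X_i|}{|Y_i|}\,\frac{u^{\downarrow X_i}}{u^{\downarrow Y_i}}. \tag{4}$$

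Proof. If the family is admissible, expand the product by (3). Every term other than $1$ has mean zero.

Conversely, the identity is affine in each $k_i$ and holds on an open set of real functions (3). It therefore holds for all complex coefficients. Take $k_i=1+t_i\chi_i$ for $i\in I$ and $k_i=1$ otherwise. The coefficient of $\prod_{i\in I}t_i$ gives $E\prod_{i\in I}\chi_i=0$, so the product of the characters is not $1$.

Shifts preserve each set of kernels. Up to a constant, the log-likelihood is $\sum_i\langle u,\log k_i\rangle$. Each summand is uniquely maximized by the empirical conditional distribution, which gives (4). □

### 3.2. Linear recursive models

Let $X_1,\dots,X_n$ be linear terms that generate $\widehat G$. Put $\partial X_i=X_i\cap(X_1\cdots X_{i-1})$, with $\partial X_1=\{1\}$, and assume $\partial X_i\ne X_i$. The pairs $(X_i,\partial X_i)$ form an admissible family, because the character with the largest index in $I$ lies outside the group generated by the earlier terms. We call its kernel model a *linear recursive model*.

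Since $\prod_i|X_i|/|\partial X_i|=N$, the estimator (4) is exactly the scheme (1). So the model consists of the positive distributions that factorize according to (1). When the terms are sets of variables, these are the positive members of the recursive model of [15].

**Example 3.2.** For five binary variables, the sequence $[A,B]$, $[A,C]$, $[B,D]$, $[A+B,F]$ gives the distributions

$$q(A,B)\,q_1(C\mid A)\,q_2(D\mid B)\,q_3(F\mid A+B).$$

This model is not Bayesian, even after a linear change of variables. The denominator of its estimator contains the marginals on $[A]$, $[B]$ and $[A+B]$. By unique factorization, these three dependent parities would all have to be among the new variables.

## 4. THE BLOCKS OF A RATIONAL MODEL

### 4.1. A product decomposition

The next theorem needs no symmetry. Splitting a vector configuration into parts with sum zero is a device from the study of dual defective toric varieties [6, 9]. We derive directly the version needed for models.

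**Theorem 4.1.** Let $M$ be rational and let $f_0\in M$. The rows can be partitioned into *blocks*, each with sum zero, so that every permutation of $G$ preserving $M$ permutes the blocks and the following holds. For a block $\Gamma$ with linear span $W_\Gamma$, put

$$\Sigma_\Gamma=\{w\in W_\Gamma:\langle f_0,e^w\rangle=1\},\qquad w_\Gamma(u)=\sum_{h\in\Gamma}h\log\frac{\langle u,h\rangle}{\langle f_0,h\rangle}.$$

(i) $M=\{f_0\exp\sum_\Gamma w_\Gamma : w_\Gamma\in\Sigma_\Gamma\text{ for every }\Gamma\}$.

(ii) For positive $u$, the function $w_\Gamma(u)$ lies in $\Sigma_\Gamma$ and maximizes $\langle u,w\rangle$ there.

Proof. *Step 1: the blocks.* The Jacobian of $\log\Phi$ is the symmetric matrix

$$J(u)=\sum_{h\in\mathcal H}\frac{hh^{\mathsf T}}{\langle u,h\rangle}.$$

Let $r$ be its largest rank on positive $u$. Take $u$ of rank $r$ and put $F_u=\ker J(u)$. Then $u\in F_u$, because the rows sum to zero.

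The set of positive $v$ with $\Phi(v)=\Phi(u)$ is convex, since the log-likelihood is linear in the data. By the constant rank theorem, near $u$ it is a manifold with tangent space $F_u$. Hence it contains a neighbourhood of $u$ in $F_u$.

Call rows $h,h'$ *equivalent at $u$* if

$$\frac h{\langle u,h\rangle}-\frac{h'}{\langle u,h'\rangle} \tag{5}$$

is orthogonal to $F_u$, that is, lies in the image of $J(u)$. This says that all minors of order $r+1$ vanish when (5) is appended to $J(u)$. These minors are rational in $u$. So there is a dense open set $\mathcal O$ of positive functions on which the rank is $r$ and the equivalence is constant. Its classes are the blocks. By the uniqueness of $\mathcal H$, the symmetries of $M$ permute them.

Fix $u\in\mathcal O$. For each block there is a linear form $c_\Gamma$ on $F_u$ such that

$$\langle z,w\rangle=c_\Gamma(z)\langle u,w\rangle\qquad(z\in F_u,\ w\in W_\Gamma). \tag{6}$$

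These forms are distinct and equal $1$ at $u$, so no two are proportional. As (2) is constant near $u$ in $F_u$, unique factorization shows that every block has sum zero.

*Step 2: a direct sum.* Let $T_\Gamma(u)=\{w\in W_\Gamma:\langle u,w\rangle=0\}$. This space is spanned by vectors (5), so it lies in the image of $J(u)$. Also $J=\sum_\Gamma J_\Gamma$, where $J_\Gamma$ is the Jacobian of $w_\Gamma$. The image of $J_\Gamma(u)$ lies in $T_\Gamma(u)$ because $\Gamma$ has sum zero. Thus the image of $J(u)$ is $\sum_\Gamma T_\Gamma(u)$.

We claim that this sum is direct. Call $(t_\Gamma)\in\prod_\Gamma T_\Gamma(u)$ a *relation* if $\sum_\Gamma t_\Gamma=0$. The space of relations has constant dimension on $\mathcal O$, so any relation extends to a smooth family of relations near $u$. Differentiation in a direction $v$ gives $t'_\Gamma\in W_\Gamma$ with

$$\sum_\Gamma t'_\Gamma=0,\qquad\langle u,t'_\Gamma\rangle=-\langle v,t_\Gamma\rangle.$$

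For $z\in F_u$, equation (6) yields

$$0=\sum_\Gamma\langle z,t'_\Gamma\rangle=-\Big\langle v,\sum_\Gamma c_\Gamma(z)t_\Gamma\Big\rangle.$$

Since $v$ is arbitrary, $(c_\Gamma(z)t_\Gamma)$ is again a relation. By iteration, $\sum_\Gamma c_\Gamma(z)^jt_\Gamma=0$ for all $j\ge0$. Choose $z$ so that the numbers $c_\Gamma(z)$ are distinct. Their Vandermonde matrix is invertible, so every $t_\Gamma$ is zero.

*Step 3: free variation.* By Step 2, the map $v\mapsto(J_\Gamma(u)v)_\Gamma$ is onto $\prod_\Gamma T_\Gamma(u)$ at every point of $\mathcal O$. So near $u$ each $w_\Gamma$ has constant rank and maps onto a hypersurface $S_\Gamma$ of $W_\Gamma$, and the joint map is a submersion into $\prod_\Gamma S_\Gamma$. From (2) and $\Phi(f_0)=f_0$ we have

$$\Phi(u)=f_0\exp\sum_\Gamma w_\Gamma(u). \tag{7}$$

After shrinking the $S_\Gamma$, it follows that $f_0\exp\sum_\Gamma w_\Gamma\in M$ for all choices $w_\Gamma\in S_\Gamma$. In particular,

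$$\Big\langle f_0,\exp\sum_\Gamma w_\Gamma(u_\Gamma)\Big\rangle=1$$

for independently chosen $u_\Gamma$ near $u$. By analyticity this holds for all positive $u_\Gamma$. Setting all but one of them equal to $f_0$ shows that $w_\Gamma$ takes its values in $\Sigma_\Gamma$.

The function $\omega_\Gamma=\sum_{h\in\Gamma}|h|$ lies in $W_\Gamma$, and all of $W_\Gamma$ vanishes outside its support. For $w\in W_\Gamma$, the function $s\mapsto\langle f_0,e^{w+s\omega_\Gamma}\rangle$ has positive derivative and increases from a limit below $1$ to infinity. Hence $\Sigma_\Gamma$ is the graph of an analytic function on a complement of $\mathbb R\omega_\Gamma$. It is thus a connected analytic hypersurface, and $S_\Gamma$ is open in it.

For $f=f_0\exp\sum_\Gamma w_\Gamma$, the analytic identity $\Phi(f)=f$ holds on $\prod_\Gamma S_\Gamma$, and hence on $\prod_\Gamma\Sigma_\Gamma$. Together with (7), this proves (i). The log-likelihood is a constant plus $\sum_\Gamma\langle u,w_\Gamma\rangle$, so (ii) follows from (i) and (7). □

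### 4.2. Blocks of shift-invariant models

Let $M$ now be shift-invariant and let $f_0$ be uniform. The *support* of a block is the support of $\omega_\Gamma$.

**Lemma 4.2.** Let $K$ be the group of shifts that preserve a block $\Gamma$. The support of $\Gamma$ is a single coset of $K$, and its indicator belongs to $W_\Gamma$.

Proof. Write $D$ for the support and $\omega$ for $\omega_\Gamma$. Both are $K$-invariant, so $D$ is a union of $m\ge1$ cosets of $K$. It suffices to prove $m=1$, since $\omega$ is then a multiple of the indicator.

Call a limit of functions $e^w$, $w\in\Sigma_\Gamma$, a *factor* of $\Gamma$. The constant $1$ is a factor of every block. By Theorem 4.1(i),

$$\text{a product of factors of distinct blocks has mean one.} \tag{8}$$

We first construct an extreme factor. Associate with $x\in D$ the functional $w\mapsto w(x)/\omega(x)$ on $W_\Gamma$. A block consists of non-proportional rows with sum zero, so $\dim W_\Gamma\ge2$ and these functionals are not all equal. Let $Z\subsetneq D$ be the set of points associated with one vertex of their convex hull. Shifts in $K$ permute the vertices, so each $K$-translate of $Z$ is equal to $Z$ or disjoint from it.

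Choose $\rho\in W_\Gamma$ that is zero on $Z$ and positive on $D\setminus Z$. For $s\ge0$ there is a unique $c_s$ with $c_s\omega-s\rho\in\Sigma_\Gamma$. The numbers $c_s$ increase with $s$. They are bounded because $e^{c_s\omega}\le N$ on $Z$. If $c$ is their limit, we obtain the factor

$$g=\begin{cases}e^{c\omega}&\text{on }Z,\\0&\text{on }D\setminus Z,\\1&\text{outside }D.\end{cases}$$

Let $K_0$ be the stabilizer of $Z$ in $K$, and put $R=|K/K_0|$. Then $g$ is $K_0$-invariant.

Write $G=K\oplus K'$, and let $\bar g$ be the average of the $K$-translates of $g$. The translates of $\Gamma$ by elements of $K'$ are distinct blocks. By (8), the $K'$-translates of $\bar g-1$ have mean zero and are pairwise orthogonal. Their sum is $G$-invariant, hence zero. Therefore $\bar g=1$. On $Z$ we have $\bar g=g/R$, so $g=R$ there. Moreover $R\ge2$, since otherwise $\bar g$ would vanish on $D\setminus Z$.

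Finally, let $P$ be the product of the $K'$-translates of $g$. Every point lies in exactly $m$ of the sets $D+t$, $t\in K'$. So $P$ takes no values other than $0$ and $R^m$. It is invariant under $K_0\oplus K'$, which has index $R$ in $G$. By (8), $P$ is not identically zero and $1=EP\ge R^m/R$. Hence $m=1$. □

## 5. LOG-LINEAR MODELS

Let $\mathcal S\subseteq\widehat G$ contain $1$ and be closed under inversion. We call $\mathcal S$ *rational* if the model $\{f:\log f\in L(\mathcal S)\}$ is rational. Its estimator then satisfies

$$\Phi(e^l)=e^l/\langle e^l,1\rangle\qquad(l\in L(\mathcal S)). \tag{9}$$

We shall show that a rational set is obtained by gluing subgroups along subgroups. Over a single finite field, this gluing has been studied as a matroid operation by Douthitt and Oxley [7].

**Lemma 5.1.** Let $\mathcal S$ be rational.

(i) For every linear term $X$, the set $\mathcal S\cap X$ is rational, both on $G$ and on $G/X^\perp$.

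(ii) If $\mathcal S\ne\{1\}$, the rows span $L(\mathcal S)$.

(iii) If $\chi\in\mathcal S$, then $\mathcal S$ contains every character generating the same cyclic group as $\chi$.

Proof. (i) Averaging $u$ over the cosets of $X^\perp$ does not change the likelihood on the smaller model. For averaged $u$, the distribution $\Phi(u)$ is $X^\perp$-invariant. It therefore lies in the smaller model and is its unique estimate.

(ii) The logarithms in (7), one for each row, are linearly independent functions of $u$. So the functions $\log(N\Phi(u))$ have the same span as the rows. They form the set $\{l\in L(\mathcal S):Ee^l=1\}$. For non-constant $l\in L(\mathcal S)$, this set contains $l-\log Ee^l$ and $-l-\log Ee^{-l}$, whose sum is a non-zero constant. Hence it spans $L(\mathcal S)$.

(iii) By (ii), $L(\mathcal S)$ has a basis of integer-valued functions. So $\mathcal S$ is closed under Galois conjugation. □

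### 5.1. Powers of characters

**Lemma 5.2.** A rational set contains all powers of each of its members.

Proof. By Lemma 5.1(iii), it suffices to show that $\chi^p\in\mathcal S$ when $\chi\in\mathcal S$ and the prime $p$ divides the order of $\chi$. Suppose not. By Lemma 5.1(i) we may assume that $\chi$ generates $\widehat G$. Then $G=\mathbb Z_p\times G'$, where $G'=\prod_q\mathbb Z_q$ for distinct primes $q\ne p$. Write configurations as $(a,y)$.

Let $T$ be the space of real functions on $G'$ that sum to zero along each coordinate. Its complex span is the span of the generators of $\widehat{G'}$. Let $L_0$ consist of the members of $L(\mathcal S)$ that do not depend on $a$, regarded as functions on $G'$. Lemma 5.1(iii) has two consequences:

- $L_0$ is orthogonal to $T$;
- $L(\mathcal S)$ contains $t(a)\tau(y)$ whenever $t$ is real with sum zero and $\tau\in T$.

With $\delta_b$ denoting the indicator of the value $b$, put

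$$\tau(y)=\prod_q\big(\delta_0(y_q)-\delta_1(y_q)\big),\qquad\zeta(y)=\prod_q\big(q\,\delta_0(y_q)-1\big).$$

These are integer-valued members of $T$, and $\sum_y\tau(y)\zeta(y)=|G'|$.

If a positive $u$ does not depend on $a$, then $\log\Phi(u)\in L_0$. Hence

$$\prod_y\Phi_{(0,y)}(u)^{\zeta(y)}=1. \tag{10}$$

By analytic continuation, (9) remains true for complex $l$ in the span of $\mathcal S$, and (10) for complex $u$ independent of $a$, wherever the linear forms given by the rows and by $1$ do not vanish.

Let $\epsilon=e^{2\pi i/p}$. For $l\in L_0$ consider

$$u(a,y)=\exp\Big(l(y)+\frac{2\pi i}p\big(1-p\,\delta_0(a)\big)\tau(y)\Big)=e^{l(y)}\epsilon^{\tau(y)}.$$

The exponent lies in the complex span of $\mathcal S$, and $u$ does not depend on $a$.

We check that $l$ can be chosen so that the linear forms do not vanish. Let $h$ be a row or the constant $1$. The function $\bar h(y)=\sum_ah(a,y)$ belongs to $L_0$, and it is non-zero because $h$ has one sign. We have

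$$\langle u,h\rangle=\sum_y\bar h(y)\,\epsilon^{\tau(y)}e^{l(y)}.$$

Group together the points that $L_0$ does not distinguish. The classes are cosets of a subgroup of $G'$, so their size is prime to $p$. A sum of $p$th roots of unity can vanish only if the number of terms is divisible by $p$. Thus $\langle u,h\rangle$ is a non-trivial combination of distinct exponential functions of $l$. For generic $l$, all these numbers are non-zero.

Substitute (9) into (10) at such a $u$. Since $\zeta$ is orthogonal to $l$ and to $1$, we get $\epsilon^{|G'|}=1$. This is false because $p$ does not divide $|G'|$. □

### 5.2. Separators

**Lemma 5.3.** Let $\mathcal S$ be rational and not a group. The group generated by $\mathcal S$ has proper subgroups $X_1,X_2$ such that

$$X_1\cap X_2\subseteq\mathcal S\subseteq X_1\cup X_2.$$

Proof. By Lemma 5.1(i), assume that $\mathcal S$ generates $\widehat G$. Take an indeterminate $z_{\chi,c}$ for each $\chi\in\mathcal S$ and each value $c$ of $\chi$. The monomials

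$$m(x)=\prod_{\chi\in\mathcal S}z_{\chi,\chi(x)}\qquad(x\in G)$$

are distinct. By Lemma 5.2, $\log m\in L(\mathcal S)$ for all positive values of the indeterminates. So (2) and (9) give the identities

$$m(x)=\lambda_x\langle m,1\rangle\prod_{h\in\mathcal H}\langle m,h\rangle^{h(x)}. \tag{11}$$

Some row $h$ is non-constant and has at least two non-zero entries. Otherwise, since the rows are non-proportional and sum to zero, they would include a multiple of the indicator of every point. Lemma 5.1(ii) would then give $\mathcal S=\widehat G$.

The polynomial $\langle m,h\rangle$ has an irreducible factor $P$ with at least two terms. Apply (11) at a point with $h(x)\neq0$. It shows that $P$ also divides $\langle m,h'\rangle$ for some $h'\in\mathcal H\cup\{1\}$ not proportional to $h$. The two cofactors are linearly independent. For generic $t>0$, the non-negative function $l=|h|+t|h'|\in L(\mathcal S)$ therefore satisfies

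$$\langle m,l\rangle=PQ,$$

where $Q$ also has at least two terms.

For each $\chi$, the left side is homogeneous of degree one in the indeterminates $z_{\chi,\cdot}$. These indeterminates therefore occur in exactly one of $P$ and $Q$. This splits $\mathcal S$ into a part belonging to $P$ and a part belonging to $Q$. Let $X_1$ and $X_2$ be the groups that these parts generate, so that $\mathcal S\subseteq X_1\cup X_2$.

No terms cancel in $PQ$. Since $Q$ has at least two terms, two distinct configurations agree on $X_1$. Hence $X_1$ is proper, and likewise $X_2$.

For any $x,y$ in the support of $l$, multiplying the $P$-part of $m(x)$ by the $Q$-part of $m(y)$ gives a configuration that agrees with $x$ on $X_1$ and with $y$ on $X_2$. Thus

$$x-y\in X_1^\perp+X_2^\perp=(X_1\cap X_2)^\perp.$$

Every $\chi\in X_1\cap X_2$ is therefore constant on the support of $l$. As $l\ge0$ and $l\ne0$, we get $\langle l,\chi\rangle\ne0$. Since $l\in L(\mathcal S)$, this forces $\chi\in\mathcal S$. □

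For a linear term $Y\subseteq\mathcal S$, let $\mathcal C(\mathcal S,Y)$ be the set of functions $e^l$, $l\in L(\mathcal S)$, that have mean one on every coset of $Y^\perp$.

**Lemma 5.4.** If $\mathcal S$ is rational, then $\mathcal C(\mathcal S,Y)$ is the set of all products of kernels for some family of pairs, one kernel for each pair.

Proof. We use induction on $|\mathcal S|$. If $\mathcal S$ is a group, take the pair $(\mathcal S,Y)$, or the empty family when $\mathcal S=Y$.

Otherwise take $X_1,X_2$ from Lemma 5.3. The sets $\mathcal S_i=\mathcal S\cap X_i$ are rational and smaller than $\mathcal S$. No group is a union of two proper subgroups, so we may assume $Y\subseteq X_1$. With $Z=X_1\cap X_2$, it is enough to prove

$$\mathcal C(\mathcal S,Y)=\mathcal C(\mathcal S_1,Y)\cdot\mathcal C(\mathcal S_2,Z). \tag{12}$$

Every $l\in L(\mathcal S)$ is a sum $l_1+l_2$ with $l_i\in L(\mathcal S_i)$. Both spaces contain $L(Z)$. Moving a member of $L(Z)$ from one summand to the other, we can arrange that $e^{l_2}\in\mathcal C(\mathcal S_2,Z)$.

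Any member of $\mathcal C(\mathcal S_2,Z)$ is $1$ plus a combination of characters in $X_2\setminus X_1$. It thus has mean one on the cosets of $X_1^\perp$, where $l_1$ is constant. So $e^{l_1+l_2}$ and $e^{l_1}$ have the same mean on every coset of $Y^\perp$. This gives both inclusions in (12). □

## 6. REPRESENTATION POWER

### 6.1. Rational models vs. kernel models

**Theorem 6.1.** Let every variable have a prime number of values. A model is shift-invariant and rational if and only if it is the kernel model of an admissible family.

Proof. (*If*) This is Lemma 3.1.

(*Only if*) Apply Theorem 4.1 with $f_0$ uniform, and consider one orbit of blocks under the shifts. By Lemma 4.2, it has exactly one block on each coset of a subgroup $K$. Let $\Gamma$ be the block with support $K$.

As a space of functions on $K$, the space $W_\Gamma$ is shift-invariant and contains the constants. So it equals $L(\mathcal S)$ for some $\mathcal S\subseteq\widehat K$. The restrictions to $K$ of the functions $e^w$, $w\in\Sigma_\Gamma$, form the set $\mathcal C(\mathcal S,\{1\})$.

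By Theorem 4.1(ii), $e^{w_\Gamma(u)}/|K|$ maximizes the likelihood of this log-linear model on $K$. The maximizer is unique by strict concavity, and it is rational in the restriction of $u$ to $K$. Hence $\mathcal S$ is rational. Lemma 5.4 writes $\mathcal C(\mathcal S,\{1\})$ as the set of products of kernels for a family of pairs in $\widehat K$.

Pull these pairs back along the restriction map $\widehat G\to\widehat K$. A kernel for a pulled-back pair amounts to an independent choice, on each coset of $K$, of a translated kernel for the original pair. So the products of these kernels are exactly the functions $\exp\sum w_{\Gamma'}$, where $\Gamma'$ runs through the orbit and $w_{\Gamma'}\in\Sigma_{\Gamma'}$.

Collect the pairs from all orbits. By Theorem 4.1(i), $M$ is the set of all products $k_1\cdots k_n/N$ for the resulting family. These products are distributions, so the family is admissible by Lemma 3.1. □

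### 6.2. Rational models vs. recursive models

**Theorem 6.2.** Let every variable have a prime number of values. For a model $M$ the following are equivalent:

(i) $M$ is shift-invariant and rational, and $f(x)>1/2$ for some $f\in M$ and $x\in G$;

(ii) $M$ is a linear recursive model.

Proof. Assume (ii). The model is shift-invariant and rational by Lemma 3.1. The scheme (1) tends to $1$ at $x$ as $f$ tends to the point mass at $x$. This proves (i).

Assume (i), and take an admissible family $(X_i,Y_i)$ for $M$. Choose complements $C_i$ with $X_i=Y_i\times C_i$. By admissibility, the product $C_1\cdots C_n$ is direct. A kernel for the $i$th pair is at most $|C_i|$, so

$$\frac12<f(x)\le\frac{|C_1\cdots C_n|}N.$$

The subgroup $C_1\cdots C_n$ has index less than two. Hence $\widehat G=C_1\times\dots\times C_n$.

Draw an arc $j\to i$, loops allowed, if some member of $Y_i$ has a non-trivial component in $C_j$. Suppose that there is a directed cycle, and let $I_0$ be the vertex set of a shortest one. The only arcs within $I_0$ are those of the cycle. For $i\in I_0$, choose $\eta_i\in Y_i$ witnessing the arc of the cycle that enters $i$. Put $\eta_i=1$ for $i\notin I_0$, and write

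$$(\eta_1\cdots\eta_n)^{-1}=\gamma_1\cdots\gamma_n,\qquad\gamma_j\in C_j.$$

For $j\in I_0$, exactly one $\eta_i$ has a non-trivial component in $C_j$. So the set $I=\{j:\gamma_j\ne1\}$ contains $I_0$. The characters $\gamma_j\eta_j$, $j\in I$, lie in $X_j\setminus Y_j$ and have product $1$. This contradicts admissibility.

We can therefore renumber the pairs so that $Y_i\subseteq C_1\cdots C_{i-1}$ for all $i$. Then $X_1\cdots X_i=C_1\cdots C_i$ and $\partial X_i=Y_i$, which is (ii). □

For a single prime, the ordering argument is akin to the triangularization theorem of Brualdi, Huang and Zhan [4]. The next example shows that it fails at the threshold 1/2. Its wiring is the classical three-party process without causal order of Baumeler, Feix and Wolf [2].

**Example 6.3.** For four binary variables and arbitrary positive conditional distributions $q_i$, consider

$$f=\tfrac12\,q_1(A\mid C+D)\,q_2(B\mid A+D)\,q_3(C\mid B+D).$$

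The sets $X_i\setminus Y_i$ are $\{A,\,A+C+D\}$, $\{B,\,B+A+D\}$ and $\{C,\,C+B+D\}$. A non-empty selection with sum zero would have to use exactly two parities containing $D$, say the first two. Their sum $B+C$ is neither $0$ nor $C$. So the family is admissible and the model is rational. The supremum of its atoms is $1/2$.

This model cannot even be obtained from a linear recursive model by fixing some kernels at $1$. In such a model, take a shift $t$ that is annihilated by all terms preceding the last free term, but not by that term. Then $\Phi_t/\Phi_0$ is a quotient of two linear forms. Here, however, any two of $X_1,X_2,X_3$ generate $\widehat G$. For every $t\ne0$, at least two of the forms $u^{\downarrow X_i}(t)$ remain in the numerator of $\Phi_t/\Phi_0$ after cancellation.

**Corollary 6.4.** Let the variables have at least two values each, and code them by prime-valued digits. Let $M$ be the set of positive distributions represented by a compositional expression, with arbitrary parentheses. Then $M$ is rational if and only if it is a linear recursive model in the digits.

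Proof. Composition commutes with renaming the values of a variable, so $M$ is shift-invariant. Composing the marginals of a product distribution returns that distribution. So $M$ contains all positive product distributions, and Theorem 6.2 applies. □

The same proof covers expressions containing the iteration operator proposed in [15, Section 8].

## 7. FORMAL RATIOS

We return to ordinary marginals. Let $V$ be a set of variables with at least two values each, the numbers of values being otherwise arbitrary. Extending the terminology of [14], we call

$$\varphi(f)=\prod_{\emptyset\ne S\subseteq V}\big(f^{\downarrow S}\big)^{c_S},\qquad c_S\in\mathbb Z,$$

a *formal ratio*.

**Theorem 7.1.** The function $\varphi(f)$ is a probability distribution for every positive distribution $f$ on $V$ if and only if $\varphi$ equals, after cancellation, the scheme (1) of a sequence of sets of variables with union $V$.

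Proof. (*If*) Sum out the variables in $X_i\setminus\partial X_i$ for $i=n,\dots,1$.

(*Only if*) The map $u\mapsto\varphi(u/\langle u,1\rangle)$ has the form (2). Its rows are the non-zero functions $c_S1_{\{x_S=a\}}$, where $c_\emptyset=-\sum_{S\ne\emptyset}c_S$. By Theorem 2.1(ii), it is the estimator of its image $M$.

Code the variables by prime-valued digits. Then $M$ is shift-invariant, and $\varphi(f)(x)\to1$ as $f$ tends to the point mass at $x$. By Theorem 6.2, $\varphi$ is the scheme (1) of a sequence of linear terms. Choose a shortest such sequence.

We claim that no $X_i$ equals any $\partial X_j$. For $j\le i$, equality would give $\partial X_i=X_i$. Suppose that $X_i=\partial X_j$ with $j>i$. Delete $X_i$ and move $X_j$ to its place. The new boundary of $X_j$ is the old $\partial X_i$. For $i<k<j$, the modular law gives

$$(X_1\cdots X_{k-1}X_j)\cap(X_1\cdots X_{j-1})=X_1\cdots X_{k-1}\,\partial X_j=X_1\cdots X_{k-1}.$$

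So $\partial X_k$ is unchanged, as it clearly is for $k<i$ and $k>j$. The shorter sequence has the same scheme, a contradiction.

The linear forms $u^{\downarrow X}(0)$ of distinct linear terms are non-proportional. By the claim and unique factorization, every $u^{\downarrow X_i}(0)$ is one of the forms $u^{\downarrow S}(0)$. Thus every $X_i$ is a set of original variables, and then $\partial X_i$ has its ordinary meaning. □

In particular, a formal ratio that is always normalized for binary variables is always normalized on every state space. Theorem 7.1 also applies to any compositional expression whose composition scheme has a closed form in the sense of [15, Section 4.3]. When its terms are interpreted as marginals of a positive distribution, its value is a formal ratio. Some sequential expression therefore gives the same value for every such distribution.

## 8. FUTURE RESEARCH

The shifts in Theorem 6.2 cannot be replaced by an arbitrary finite abelian group. On $\mathbb Z_4$, the model $f(0)f(2)=f(1)f(3)$ is invariant under the cyclic shift. It says that the two digits of the Gray code are independent, so it is rational and has atoms arbitrarily close to one. Yet the subgroups of $\mathbb Z_4$ form a chain, and the only recursive model they generate is the saturated one. A classification for all finite abelian groups would have to account for this example, and we do not know whether essentially different ones exist.

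A second problem is algorithmic. Whether a family of pairs is recursive can be tested by linear algebra, as the proof of Theorem 6.2 shows. We do not know the complexity of testing admissibility in general.

## REFERENCES

[1] C. Améndola, V. D. Nguyen, and J. Oldekop: One-dimensional discrete models of maximum likelihood degree one. arXiv:2507.18686 (2025).

[2] Ä. Baumeler, A. Feix, and S. Wolf: Maximal incompatibility of locally classical behavior and global causal order in multiparty scenarios. Phys. Rev. A *90* (2014), 042106.

[3] A. Bik and O. Marigliano: Classifying one-dimensional discrete models with maximum likelihood degree one. arXiv:2205.09547 (2022).

[4] R. A. Brualdi, Z. Huang, and X. Zhan: Singular, nonsingular, and bounded rank completions of ACI-matrices. Linear Algebra Appl. *433* (2010), 1452–1462.

[5] J. I. Coons and S. Sullivant: Quasi-independence models with rational maximum likelihood estimator. J. Symbolic Comput. *104* (2021), 917–941.

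[6] R. Curran and E. Cattani: Restriction of A-discriminants and dual defect toric varieties. J. Symbolic Comput. *42* (2007), 115–135.

[7] J. D. Douthitt and J. Oxley: Chordal matroids arising from generalized parallel connections. Adv. Appl. Math. *153* (2024), 102631.

[8] E. Duarte, O. Marigliano, and B. Sturmfels: Discrete statistical models with rational maximum likelihood estimator. Bernoulli *27* (2021), 135–154. arXiv:1903.06110.

[9] K. Furukawa and A. Ito: A combinatorial description of dual defects of toric varieties. Commun. Contemp. Math. *23* (2021), 2050001.

[10] D. Geiger, C. Meek, and B. Sturmfels: On the toric algebra of graphical models. Ann. Statist. *34* (2006), 1463–1492.

[11] J. Huh: Varieties with maximum likelihood degree one. J. Algebr. Stat. *5* (2014), 1–17.

[12] R. Jiroušek: Foundations of compositional model theory. Int. J. General Systems *40* (2011), 623–678.

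[13] M. M. Kapranov: A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. Math. Ann. *290* (1991), 277–285.

[14] V. Kratochvíl: Probabilistic compositional models: solution of an equivalence problem. Int. J. Approx. Reasoning *54* (2013), 590–601.

[15] F. M. Malvestuto: Compositional models, Bayesian models and recursive factorization models. Kybernetika *52* (2016), 696–723.
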